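\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\algopt}{\textsc{Choco-SGD}\xspace}
\newcommand{\algcons}{\textsc{Choco-Gossip}\xspace}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\renewcommand{\gg}{\mathbf{g}}
\newcommand{\xb}{\overline{\mathbf{x}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

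\title{\bf A Short Convergence Proof for Decentralized SGD and Gossip with Compressed Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Koloskova, Stich and Jaggi that \algopt minimizes a strongly convex objective on $n$ nodes at rate $\cO(1/(nT)+1/(T\delta^2\omega)^2)$, where $T$ counts iterations, $\delta$ is the spectral gap of the network and $\omega$ is the quality of a possibly biased compressor.
We (i) derive the linear convergence of the underlying gossip scheme from a difference of squares, in which the interaction between consensus error and compression error cancels.
We (ii) obtain the descent inequality from the definitions of smoothness and strong convexity at one test point.
We (iii) finish with one telescoping sum.
The proof is self-contained and allows arbitrary initial values. With a larger consensus stepsize, the same argument replaces $\delta^2$ by $\delta$.
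\end{abstract}

\section{Introduction}

In \emph{decentralized} learning, each of $n$ nodes holds part of the data and exchanges messages only with its neighbors in a graph. Together the nodes are to compute
\begin{align}
f^\star := \min_{\xx\in\R^d} f(\xx)\,, \qquad f := \frac1n\sum_{i=1}^n f_i\,, \qquad f_i(\xx) := \E_{\xi_i}F_i(\xx,\xi_i)\,, \label{eq:prob}
\end{align}
where node $i$ can sample stochastic gradients of $f_i$.

\paragraph{Compressed Communication.}
The \algopt algorithm of \citet{KSJ}, whose paper we refer to as KSJ, solves~\eqref{eq:prob} with arbitrarily coarse messages. Their main result (Theorem~4 there) shows that the leading term of its error is that of centralized mini-batch SGD. It rests on the linear convergence of an averaging scheme, \algcons (Theorem~2 there).

\paragraph{The Original Proof.}
Two errors have to be controlled: the disagreement between the nodes, and the gap between each node's iterate and the copy that its neighbors hold. KSJ bound them separately. Each bound then involves the other error, and two auxiliary parameters must be balanced against the stepsize. The optimization part adds a descent lemma, a recursion solved by induction, and an imported summation lemma.

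\paragraph{Contributions.}
We prove both theorems from three short lemmas.
\begin{itemize}
\item A mixing step subtracts the \emph{same} matrix $(Z-R)B$ from the two errors $Z$ and $R$, where $B$ is symmetric. The first-order change of $\norm{Z}^2+\norm{R}^2$ is therefore a multiple of
\[
\lin{Z+R,(Z-R)B}=\lin{Z,ZB}-\lin{R,RB}\,.
\]
No cross term is left to balance (Lemma~\ref{lem:mix}).
\item We compare the average iterate with $\xx^\star+\eta\gg$, the minimizer shifted by the mean step. The descent inequality then follows by completing a square, with no estimate of $\norm{\gg}$ (Lemma~\ref{lem:descent}).
\item Only a one-step bound on the disagreement is needed (Lemma~\ref{lem:drift}). Its sum with the descent inequality telescopes, which removes both the induction and the summation lemma.
\end{itemize}

\section{Related Work}

\paragraph{Compressed Average Consensus.}
\citet{Hashemi} and \citet[Lemma~3.7]{Zhou} refine the guarantee of KSJ with other stepsizes. \citet{Yang} obtain a faster rate with a different, accelerated algorithm.
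The closest result to our Theorem~\ref{th:gossip} is that of \citet[Theorem~1]{Zhang}, who already showed that \algcons needs only $\cO(1/(\delta\omega)\log(1/\epsilon))$ rounds for accuracy $\epsilon$. That improvement is theirs, and their constants are better than ours. Their theorem contracts $q\norm{Z}^2+\norm{R}^2$ for a weight $q$ tuned to the stepsize, the network and the compressor, and their optimization results concern a different algorithm. We need no weight, and we treat both orders of compression and mixing. This comparison is with their statement: we have not examined their proof, and a similar cancellation may be implicit in it.

\paragraph{Decentralized SGD.}
\citet{KLSJ} extend the guarantee for \algopt to non-convex objectives, using the consensus rate of KSJ. We take from KSJ the error measure $\Psi$ and the perturbation step that opens the proof of Lemma~\ref{lem:drift}. The quadratic averaging weights are as in \citet{SCJ}. Putting an error term into a Lyapunov function instead of unrolling it is a known technique; see e.g.\ \citet{Stich}.

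\paragraph{Inexact Oracles.}
Inequality~\eqref{eq:oracle} below says that the mean of the local gradients is an inexact gradient of $f$ in the sense of \citet{DGN}. This view of decentralized methods appears in \citet{JXM} and \citet{Rogozin}. Shifting a test point along a gradient is the device behind the textbook proof of co-coercivity \citep[Theorem~2.1.5]{Nesterov}. None of the results cited in this section is assumed in our proofs.

\section{Average Consensus with Compressed Messages}

This section recalls \algcons and states its rate. We write the vectors of the $n\geq2$ nodes as the columns of $X=[\xx_1,\dots,\xx_n]\in\R^{d\times n}$, with mean $\xb$, and put $\overline X:=[\xb,\dots,\xb]$. Matrices carry the Frobenius norm and inner product.

\subsection{The Gossip Scheme}

\begin{definition}[Gossip matrix]\label{def:W}
Let $W\in[0,1]^{n\times n}$ be symmetric and doubly stochastic, with eigenvalues ordered by decreasing modulus. We require $\delta:=1-|\lambda_2(W)|>0$ and write $\beta$ for the spectral norm of $I-W$.
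\end{definition}
The eigenvalues of $I-W$ on $\one^\perp$ thus lie in $[\delta,\beta]$. In particular $\delta\leq\beta\leq2$.

\begin{assumption}[Compression]\label{as:Q}
For some $\omega\in(0,1]$, the possibly random map $Q\colon\R^d\to\R^d$ obeys $\E\norm{Q(\xx)-\xx}^2\leq(1-\omega)\norm{\xx}^2$ for all $\xx$. Each call uses fresh randomness.
\end{assumption}

Besides $\xx_i$, node $i$ has a public copy $\hat\xx_i$ known to its neighbors. Fix a consensus stepsize $\gamma>0$ and set
\[
B:=\gamma(I-W)\,,\qquad p:=\gamma\delta\,.
\]
With $Q$ acting on each column, a round of \algcons consists of the two steps
\begin{align}
\hat X^{(t+1)}&:=\hat X^{(t)}+Q\bigl(X^{(t)}-\hat X^{(t)}\bigr)\,, \tag{compress}\\
X^{(t+1)}&:=X^{(t)}-\hat X^{(t+1)}B\,. \tag{mix}
\end{align}
Neither step changes $\xb$, because $B\one=0$. KSJ start from $\hat X^{(0)}=0$; we allow any fixed $X^{(0)}$ and $\hat X^{(0)}$.

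\subsection{Convergence Rate of \algcons}

We measure the error of a pair $(X,\hat X)$ by
\[
\Psi(X,\hat X):=\norm{X-\overline X}^2+\norm{X-\hat X}^2\,.
\]

\begin{theorem}\label{th:gossip}
Let Assumption~\ref{as:Q} hold and let $0<\gamma\leq\frac{\omega}{8\beta}$. If $(X^+,\hat X^+)$ arises from any pair $(X,\hat X)$ by one compression step and one mixing step, in either order, then
\begin{align}
\E\,\Psi(X^+,\hat X^+)\leq(1-p)\,\Psi(X,\hat X)\,. \label{eq:contract}
\end{align}
In particular, the errors $e_t:=\E\,\Psi(X^{(t)},\hat X^{(t+1)})$ of \algcons satisfy $e_t\leq(1-p)^te_0$.
\end{theorem}

The proof is in Appendix~\ref{app:gossip}. The stepsize analyzed by KSJ is
\begin{align}
\gamma^\star:=\frac{\delta\omega}{16\delta+\delta^2+4\beta^2+2\delta\beta^2-8\delta\omega}\,. \label{eq:gstar}
\end{align}
Its denominator is at most $41$ and at least $\delta(8+2\beta^2)\geq8\delta\beta$. So $\gamma^\star$ is admissible and gives
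\begin{align}
p\geq\delta^2\omega/41\,. \label{eq:pstar}
\end{align}
This proves their Theorem~2, with $41$ in place of $82$.

\begin{remark}
The statement of Theorem~2 in KSJ prints $\delta^2\omega$ as the numerator of~\eqref{eq:gstar}, while its proof uses $\delta\omega$. Our theorems apply to both stepsizes, each with its own $p=\gamma\delta$, but the printed one is a misprint. Indeed, without compression the slowest mode on a long ring has $e_t=(1-\gamma\delta)^{2t}e_0$, and the printed stepsize would give $\gamma\delta=\cO(\delta^3)$, which is too slow for the claimed rate.
\end{remark}

\section{Decentralized Stochastic Gradient Descent}

We now return to problem~\eqref{eq:prob}.

\subsection{The Optimization Scheme}

In iteration $t$ of \algopt, node $i$ draws a sample $\xi_i^{(t)}$, independently of the other nodes and of the past, and computes $\gg_i^{(t)}:=\nabla F_i(\xx_i^{(t)},\xi_i^{(t)})$. A gradient step is then followed by a gossip round:
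\begin{align}
\begin{split}
X^{(t+\frac12)}&:=X^{(t)}-\eta_t\bigl[\gg_1^{(t)},\dots,\gg_n^{(t)}\bigr]\,,\\
\hat X^{(t+1)}&:=\hat X^{(t)}+Q\bigl(X^{(t+\frac12)}-\hat X^{(t)}\bigr)\,,\\
X^{(t+1)}&:=X^{(t+\frac12)}-\hat X^{(t+1)}B\,.
\end{split}\label{eq:sgd}
\end{align}

\subsection{Convergence Rate of \algopt}

\begin{assumption}\label{as:f}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$. The stochastic gradients are unbiased, and
\[
\E_{\xi_i}\norm{\nabla F_i(\xx,\xi_i)-\nabla f_i(\xx)}^2\leq\sigma_i^2\,,\qquad \E_{\xi_i}\norm{\nabla F_i(\xx,\xi_i)}^2\leq G^2
\]
whenever $\xx$ is an iterate $\xx_i^{(t)}$ or one of the initial values $\xx_j^{(0)},\hat\xx_j^{(0)}$, $1\leq j\leq n$.
\end{assumption}

KSJ state these bounds for all $\xx$ and remark that they can be localized. We localize them because a strongly convex function has unbounded gradients on $\R^d$. Theorem~\ref{th:sgd} uses them only at each node's own iterates.

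Let $\xx^\star$ be the minimizer of $f$, and write
\[
\kappa:=\frac L\mu\,,\qquad \overline\sigma^2:=\frac1n\sum_{i=1}^n\sigma_i^2\,,\qquad r_t:=\E\norm{\xb^{(t)}-\xx^\star}^2\,,\qquad \psi_t:=\frac1n\,\E\,\Psi(X^{(t)},\hat X^{(t)})\,.
\]
The stepsizes and the output are those of KSJ: for a parameter $a$,
\[
\eta_t:=\frac{4}{\mu(a+t)}\,,\qquad w_t:=(a+t)^2\,,\qquad S_T:=\sum_{t=0}^{T-1}w_t\,,\qquad \xx_{avg}^{(T)}:=\frac1{S_T}\sum_{t=0}^{T-1}w_t\xb^{(t)}\,.
\]

\begin{theorem}\label{th:sgd}
Let Assumptions~\ref{as:Q} and~\ref{as:f} hold, let $0<\gamma\leq\frac{\omega}{8\beta}$, and let $a\geq\max\{5/p,\,4\kappa\}$. For all initial values and all $T\geq1$,
\begin{align}
\E f(\xx_{avg}^{(T)})-f^\star\leq\frac1{S_T}\left(\frac{2T(T+2a)\,\overline\sigma^2}{\mu n}+\frac{320\,LTG^2}{\mu^2p^2}+\frac{\mu a^3}{8}\,r_0+\frac{5La^2}{p}\,\psi_0\right). \label{eq:main}
\end{align}
\end{theorem}

\begin{corollary}[Theorem~4 of KSJ]\label{cor:ksj}
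Let Assumptions~\ref{as:Q} and~\ref{as:f} hold, let $\gamma=\gamma^\star$, and let $a\geq\max\{\frac{410}{\delta^2\omega},16\kappa\}$. Then
\begin{align}
\E f(\xx_{avg}^{(T)})-f^\star=\cO\left(\frac{\overline\sigma^2}{\mu nT}\right)+\cO\left(\frac{\kappa G^2}{\mu\omega^2\delta^4T^2}\right)+\cO\left(\frac{G^2}{\mu\omega^3\delta^6T^3}\right). \label{eq:rate}
\end{align}
For every such $a$, this holds with absolute constants once $T\geq a^3p^2$. If $a=\cO(1/(\delta^2\omega))$, it holds for all $T\geq1$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:sgd}.

\begin{remark}[The explicit bound of KSJ]
KSJ deduce~\eqref{eq:rate} from their Theorem~19, a finite-time bound for any averaging scheme that preserves $\xb$ and satisfies~\eqref{eq:contract}. Their proof takes $\psi_0=0$ (see their Lemma~22). Their bound is~\eqref{eq:main} with $\psi_0=0$, with $4$ in place of the leading factor $2$, and with $2560(2L+\mu)$ in place of $320L$. Our proof of~\eqref{eq:main} uses only the same two properties of the gossip round, so it recovers that bound term by term, for all $a$ and $T$ that they allow.
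\end{remark}

\begin{remark}[Small $T$]
When $a$ is large, no proof can give~\eqref{eq:rate} with absolute constants for all $T$. Take $\delta=\omega=1$, $f_i(x,y)=\frac12(x-1)^2+\frac\kappa2y^2$, exact gradients and zero initial values, so that $\mu=G=1$. Let $\kappa$ be a large integer, $a=16\kappa$ and $T=\kappa$. The first $T$ stepsizes sum to at most $\frac14$, so the error is at least $\frac12(\frac34)^2$, whereas the right side of~\eqref{eq:rate} is $\cO(1/\kappa)$.
\end{remark}

\begin{remark}[A larger stepsize]
The choice $\gamma=\omega/16$ is admissible on every network and gives $p=\delta\omega/16$. With this choice and $a\geq\max\{\frac{80}{\delta\omega},4\kappa\}$, the proof of Corollary~\ref{cor:ksj} gives its conclusion with $\delta$ in place of $\delta^2$ throughout.
\end{remark}

\paragraph{Conclusion.}
The parameter balancing in the analysis of \algopt comes from estimating two errors separately although they move together. Once they are added first, the network enters through its extreme eigenvalues and the compressor through one contraction. The remainder is a telescoping argument of the kind used for serial SGD.

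\appendix

\section{Basic Inequalities}

A differentiable function $h$ is $\mu$-strongly convex and $L$-smooth when, for all $\xx,\yy$,
\begin{align}
\frac\mu2\norm{\yy-\xx}^2\leq h(\yy)-h(\xx)-\lin{\nabla h(\xx),\yy-\xx}\leq\frac L2\norm{\yy-\xx}^2\,. \label{eq:def}
\end{align}
This property passes from the $f_i$ to their mean $f$. For vectors or matrices $\uu,\vv$ and any $\alpha>0$,
\begin{align}
\norm{\uu+\vv}^2\leq(1+\alpha)\bigl(\norm{\uu}^2+\alpha^{-1}\norm{\vv}^2\bigr)\,. \label{eq:young}
\end{align}

\section{Proof of Theorem~\ref{th:gossip}---Rate of \algcons}\label{app:gossip}

Given $(X,\hat X)$, write $Z:=X-\overline X$, $R:=X-\hat X$ and $D:=\hat XB$. Mixing preserves $\overline X$, so it maps $(Z,R)$ to $(Z-D,R-D)$. Compression fixes $Z$ and, in expectation, multiplies $\norm R^2$ by at most $1-\omega$.

\begin{lemma}[Mixing]\label{lem:mix}
If $0<\gamma\leq\frac\omega{8\beta}$, then
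\[
\norm{Z-D}^2+\norm{R-D}^2+\norm D^2\leq(1-p)\norm Z^2+\bigl(1+\tfrac38\omega\bigr)\norm R^2\,.
\]
\end{lemma}
\begin{proof}
Put $\norm M_B^2:=\lin{M,MB}$. Since $\overline XB=0$, we have $D=(Z-R)B$. The matrix $B$ is symmetric with eigenvalues in $[0,\frac\omega8]$, so $B^2\preceq\frac18B$. Hence
\[
\lin{Z+R,D}=\norm Z_B^2-\norm R_B^2\,,\qquad
3\norm D^2\leq6\norm{ZB}^2+6\norm{RB}^2\leq\norm Z_B^2+\norm R_B^2\,.
\]
The left side of the claim therefore equals
\[
\norm Z^2+\norm R^2-2\lin{Z+R,D}+3\norm D^2\leq\norm Z^2-\norm Z_B^2+\norm R^2+3\norm R_B^2\,.
\]
Finally, $\norm Z_B^2\geq p\norm Z^2$ because $Z\one=0$, and $\norm R_B^2\leq\frac\omega8\norm R^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gossip}]
Note that $p\leq\gamma\beta\leq\frac\omega8$. If compression comes first, apply Lemma~\ref{lem:mix} to the compressed pair and take expectations:
\[
\E\,\Psi(X^+,\hat X^+)\leq(1-p)\norm Z^2+\bigl(1+\tfrac38\omega\bigr)(1-\omega)\norm R^2\leq(1-p)\Psi(X,\hat X)\,.
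\]
This is the only case needed for \algopt.

If mixing comes first, the compression that follows lowers $\Psi$ in expectation by at least $\omega\norm{R-D}^2$. By~\eqref{eq:young} with $\alpha=1$, this is at least $\frac\omega2\norm R^2-\norm D^2$. Lemma~\ref{lem:mix} now gives
\[
\E\,\Psi(X^+,\hat X^+)\leq(1-p)\norm Z^2+\bigl(1+\tfrac38\omega-\tfrac12\omega\bigr)\norm R^2\leq(1-p)\Psi(X,\hat X)\,.
\]
In \algcons this order leads from $(X^{(t)},\hat X^{(t+1)})$ to $(X^{(t+1)},\hat X^{(t+2)})$, so $e_{t+1}\leq(1-p)e_t$.
\end{proof}

\section{Proof of Theorem~\ref{th:sgd}---Rate of \algopt}\label{app:sgd}

The hypotheses of Theorem~\ref{th:sgd} are in force in the next two lemmas.

\begin{lemma}[Descent]\label{lem:descent}
For all $t\geq0$,
\[
2\eta_t\bigl(\E f(\xb^{(t)})-f^\star\bigr)\leq r_t-(1+\mu\eta_t)\Bigl(r_{t+1}-\frac{\eta_t^2\overline\sigma^2}{n}\Bigr)+\eta_tL\psi_t\,.
\]
\end{lemma}
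\begin{proof}
Drop the index $t$, and put $\gg:=\frac1n\sum_i\nabla f_i(\xx_i)$ and $V:=\frac1n\norm{X-\overline X}^2$. Using~\eqref{eq:def} around $\xx_i$, bound $f_i(\xb)$ from above and $f_i(\uu)$ from below. Subtract, average over $i$, and use $\frac1n\sum_i\norm{\xx_i-\uu}^2\geq\norm{\xb-\uu}^2$. For every $\uu$ this yields
\begin{align}
f(\xb)-f(\uu)\leq\lin{\gg,\xb-\uu}-\frac\mu2\norm{\xb-\uu}^2+\frac L2V\,. \label{eq:oracle}
\end{align}
Choose $\uu:=\xx^\star+\eta\gg$ and let $\vv:=\xb-\uu$. As $a\geq4\kappa$, we have $\eta L\leq1$, so~\eqref{eq:def} around $\xx^\star$ gives $f(\uu)\leq f^\star+\frac\eta2\norm\gg^2$. Since $\vv+\eta\gg=\xb-\xx^\star$, we obtain
\begin{align*}
2\eta\bigl(f(\xb)-f^\star\bigr)&\leq\eta^2\norm\gg^2+2\eta\lin{\gg,\vv}-\mu\eta\norm\vv^2+\eta LV\\
&=\norm{\xb-\xx^\star}^2-(1+\mu\eta)\norm\vv^2+\eta LV\,.
\end{align*}
Gossip preserves the mean, so $\xb^{(t+1)}-\xx^\star=\vv-\frac\eta n\sum_i(\gg_i-\nabla f_i(\xx_i))$. Given the past, $\vv$ is fixed and the $n$ summands are independent with mean zero. Thus $r_{t+1}\leq\E\norm\vv^2+\eta^2\overline\sigma^2/n$. Take expectations in the last display and use $\E V\leq\psi_t$.
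\end{proof}

\begin{lemma}[Disagreement]\label{lem:drift}
For all $t\geq0$,
\[
w_{t+1}\psi_{t+1}\leq\Bigl(1-\frac p{10}\Bigr)w_t\psi_t+\frac{64G^2}{\mu^2p}\,.
\]
\end{lemma}
\begin{proof}
The gradient step changes each of $X-\hat X$ and $X-\overline X$ by a matrix of expected squared norm at most $n\eta_t^2G^2$; for the latter, note that centering does not increase the norm. By~\eqref{eq:contract}, and then~\eqref{eq:young} with $\alpha=p/2$,
\[
\psi_{t+1}\leq\frac{1-p}{n}\,\E\,\Psi\bigl(X^{(t+\frac12)},\hat X^{(t)}\bigr)\leq\Bigl(1-\frac p2\Bigr)\Bigl(\psi_t+\frac{4\eta_t^2G^2}{p}\Bigr)\,.
\]
Multiply by $w_{t+1}$. Since $a\geq5/p$, we have $(1-\frac p2)w_{t+1}\leq(1-\frac p2)(1+\frac p5)^2w_t\leq(1-\frac p{10})w_t$. The claim follows from $w_t\eta_t^2=16/\mu^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sgd}]
Let $s:=a+t\geq4$. Then $1+\mu\eta_t=1+\frac4s\leq2$ and $s^3(1+\frac4s)\geq(s+1)^3$. Multiplying Lemma~\ref{lem:descent} by $w_t/(2\eta_t)=\mu s^3/8$ therefore gives
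\[
w_t\bigl(\E f(\xb^{(t)})-f^\star\bigr)\leq\frac\mu8\bigl(s^3r_t-(s+1)^3r_{t+1}\bigr)+\frac{4s\overline\sigma^2}{\mu n}+\frac L2w_t\psi_t\,.
\]
Add $5L/p$ times Lemma~\ref{lem:drift}. In terms of $P_t:=\frac\mu8(a+t)^3r_t+\frac{5L}{p}w_t\psi_t\geq0$, the result is
\[
w_t\bigl(\E f(\xb^{(t)})-f^\star\bigr)\leq P_t-P_{t+1}+\frac{4(a+t)\overline\sigma^2}{\mu n}+\frac{320LG^2}{\mu^2p^2}\,.
\]
Sum over $0\leq t<T$, use $\sum_{t<T}4(a+t)\leq2T(T+2a)$, and divide by $S_T$. Convexity of $f$ gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ksj}]
By~\eqref{eq:pstar}, $1/p\leq41/(\delta^2\omega)$, so Theorem~\ref{th:sgd} applies. Each initial value $\xx$ satisfies $\mu\norm{\xx-\xx^\star}\leq\norm{\nabla f(\xx)}\leq G$, by strong convexity and Assumption~\ref{as:f}. All initial values thus lie in the ball of radius $G/\mu$ around $\xx^\star$, whence $r_0\leq G^2/\mu^2$ and $\psi_0\leq(1+4)G^2/\mu^2$. Jensen's inequality gives $S_T\geq\frac T4(T+2a-1)^2\geq\frac14T^2(T+2a)$. Substituting in~\eqref{eq:main},
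\[
\E f(\xx_{avg}^{(T)})-f^\star\leq\frac{8\overline\sigma^2}{\mu nT}+\frac{1280\,\kappa G^2}{\mu p^2T^2}+\frac{a^3G^2}{2\mu T^3}+\frac{100\,\kappa a^2G^2}{\mu p\,T^2(T+2a)}\,.
\]
The first two terms are bounded by the first two terms of~\eqref{eq:rate}. If $T\geq a^3p^2$, each of the last two is at most the second, since $ap\geq5$. If instead $a=\cO(1/(\delta^2\omega))$, the third term is bounded by the third term of~\eqref{eq:rate}. The fourth is then at most $50\kappa aG^2/(\mu pT^2)$, which is bounded by the second term of~\eqref{eq:rate}.
\end{proof}

\end{document}
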